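\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[nameinlink]{cleveref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Missing Mass in Hidden and Second-Order Markov Chains: A Sharp Quadratic Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The missing mass is the stationary weight of the symbols absent from a sample of length $n$. For Markov chains, Skorski (2020) used majorization to bound its upper tail at the scale $\sqrt{T/n}$, where $T$ is the hitting time of large sets. That bound is centered at a surrogate for the mean.

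We determine how far such a result can go. The bound extends to all stationary hidden Markov sources with a finite irreducible hidden chain and a finite alphabet. However, it cannot be centered at the mean, even for Markov chains of order two: their missing mass can fluctuate at the scale $T/\sqrt n$.

For $T$ and $n$ above an absolute constant, and finite alphabets of unrestricted size, we show that a) if a Markov chain is observed through a memoryless channel with error probability at most $\delta$, the worst-case variance has order $\min\{1,T(1+\delta T)/n\}$; b) both tails are sub-Gaussian at this scale, with matching lower bounds for deviations below an absolute constant; c) the order $\min\{1,T^2/n\}$ is attained by second-order chains. Moreover, if $\sqrt n\ll T\ll n$, every law on $[0,1]$ is a limit law for the missing mass of second-order chains.
\end{abstract}

\section{Introduction}

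\subsection{Missing Mass Problem}

Let $Y_1,Y_2,\ldots$ be symbols drawn from a source with stationary distribution $\mu$, and let $\tau_J=\min\{t\ge1:Y_t\in J\}$. The missing mass is
\begin{align}\label{eq:mass}
M_n=\sum_j\mu(j)\,\one\{\tau_j>n\}.
\end{align}
For IID sources it is sub-Gaussian around its mean with variance factor $O(1/n)$, whatever the alphabet~\cite{mo03,bk13}.

For Markov chains the first exponential bound is due to Skorski~\cite{sk20}. Pananjady, Muthukumar and Thangaraj~\cite{pmt24} pointed out that it does not yield a variance bound. They proved $\Var M_n=O(t_{\rm mix}^2/n)$ up to a logarithm, and conjectured a linear dependence on the mixing time $t_{\rm mix}$. The conjecture was recently proved in~\cite{sk26}, which shows that the worst-case variance has order $t_{\rm mix}/n$. These three results concern first-order chains observed without error.

\subsection{Proof Outline for Markov Chains}

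The argument of~\cite{sk20} has two steps. Let $T$ bound the expected time needed to hit any set of probability at least $1/2$. Estimates on set hitting times give, for a stationary start,
\begin{align}\label{eq:major}
\Pr[\tau_J>n]\le\prod_{j\in J}q_j,\qquad q_j=\e^{-cn\mu(j)/T}.
\end{align}
So the mixed moments of the indicators in \eqref{eq:mass} are majorized by those of independent Bernoulli variables. Bounds for independent sums then give
\begin{align}\label{eq:surrogate}
\Pr\Big[M_n\ge\sum_j\mu(j)q_j+\epsilon\Big]\le\e^{-cn\epsilon^2/T}.
\end{align}

The problem is posed in~\cite{sk20} for stationary sources in general, and majorization is proposed there as a method that is not tied to independence. Indeed, as we check below, \eqref{eq:major} and \eqref{eq:surrogate} remain true when the chain is hidden behind a channel. Bounded-difference inequalities also pass from a chain to its noisy observations at no cost~\cite{pau15}. This suggests the following question.
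\begin{quote}
\textbf{Problem}: Can \eqref{eq:surrogate} be centered at $\E M_n$ for the hidden Markov sources to which it applies? If not, what is the right exponent?
\end{quote}

\subsection{Our Result - Hidden and Second-Order Chains}

A \emph{source} consists of an irreducible Markov chain $X_0,X_1,\ldots$ on a finite set $\mathcal X$, with stationary distribution $\pi$, and a channel $W$ from $\mathcal X$ to a finite alphabet $\mathcal A\supseteq\mathcal X$. Given the chain, the symbols $Y_t\sim W(X_t,\cdot)$ are independent. Thus $\mu=\pi W$. The source is \emph{stationary} if $X_0\sim\pi$.

We say that the source has \emph{parameters} $(T,\delta)$, where $T\ge1$ and $0\le\delta\le1$, if
\begin{itemize}
\item from any state, $X$ hits any set $B$ with $\pi(B)\ge1/2$ in expected time at most $T$;
\item $W(x,x)\ge1-\delta$ for all $x\in\mathcal X$.
\end{itemize}
The case $\delta=0$ is the model of~\cite{sk20}. The case $\delta=1$ allows every channel, since unused symbols can be added to $\mathcal A$. A second-order Markov chain is a source whose hidden state is the pair of its last two symbols; its hitting and mixing times always refer to this chain of pairs. We write
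\begin{align*}
T_\delta=T(1+\delta T).
\end{align*}

Our main result answers the first question in the negative.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $T_0,\epsilon_0,c,C>0$ with the following property. For all $T\ge T_0$, $n\ge T_0$ and $\delta\in[0,1]$ there is a stationary source with parameters $(T,\delta)$ such that, for both signs and all $0<\epsilon\le\epsilon_0$,
\begin{align}\label{eq:lower}
\Pr[\pm(M_n-\E M_n)\ge\epsilon]\ge c\,\e^{-Cn\epsilon^2/T_\delta}.
\end{align}
Its hidden chain is reversible, has mixing time at most $T$, and has at most one state that is ever reported incorrectly.

For $\delta=1$, the bound \eqref{eq:lower} also holds for a stationary second-order Markov chain with hitting and mixing times at most $T$.
\end{theorem}

No source does worse, so this is the right exponent. For $J\subseteq\mathcal A$ let $M_n^J$ be the part of the sum \eqref{eq:mass} over $j\in J$.

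\begin{theorem}[Matching Upper Bound]\label{thm:upper}
There are absolute constants $c,C>0$ such that for every source with parameters $(T,\delta)$, every initial distribution, and all $J\subseteq\mathcal A$, $n\ge1$ and $\epsilon>0$,
\begin{align*}
\Pr\big[|M_n^J-\E M_n^J|\ge\epsilon\big]\le C\e^{-cn\epsilon^2/T_\delta}.
\end{align*}
\end{theorem}

Thus the missing mass of every source concentrates once $n\gg T^2$. Below this threshold its distribution can be arbitrary, even though the sample spans many mixing times.

\begin{theorem}[Arbitrary Limit Laws]\label{thm:laws}
Let $T_n/\sqrt n\to\infty$ and $T_n/n\to0$, and let $\nu$ be any probability law on $[0,1]$. There are stationary second-order Markov chains, one for each large $n$, with hitting and mixing times at most $T_n$, such that $M_n$ converges in distribution to $\nu$.
\end{theorem}

\begin{remark}[Where the Second Factor of $T$ Comes From]
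A state of a first-order chain can be heavy and yet rarely entered only if the chain visits it many times after entering. Discovering such states therefore takes time. With one more step of memory, a symbol can acquire its weight in a slow mode and be discovered in a fast one. A single burst of length $T$ can then reveal $T$ symbols of weight $T/n$ each.
\end{remark}

\subsection{Discussion and Applications}

\subsubsection{The Limit of Majorization}
The bounds of~\cite{sk20} are unaffected by the channel.

\begin{proposition}[Majorization for Hidden Chains]\label{prop:major}
Every stationary source with parameters $(T,1)$ satisfies \eqref{eq:major} and \eqref{eq:surrogate} with $c=1/18$.
\end{proposition}

The price is in the centering, and no better choice of the $q_j$ removes it.

\begin{corollary}[A Constant Gap Is Unavoidable]\label{cor:gap}
Fix $c'>0$, and let $T$ and $n/T$ be sufficiently large in terms of $c'$. For the second-order chain of \Cref{thm:lower}, any number $A$ such that $\Pr[M_n\ge A+\epsilon]\le\e^{-c'n\epsilon^2/T}$ for all $\epsilon>0$ satisfies $A\ge\E M_n+\epsilon_0/2$.
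\end{corollary}

In particular \eqref{eq:major}, even combined with uniform mixing in time $T$, does not imply concentration around the mean at the scale $\sqrt{T/n}$.

\subsubsection{Worst-Case Variance}

\begin{corollary}[Variance under Noise]\label{cor:var}
For $T,n\ge T_0$, the supremum of $\Var M_n$ over sources with parameters $(T,\delta)$ is
\begin{align*}
\Theta\big(\min\{1,\ T(1+\delta T)/n\}\big).
\end{align*}
Over stationary second-order Markov chains with hitting and mixing times at most $T$, it is $\Theta(\min\{1,T^2/n\})$.
\end{corollary}

The quadratic dependence in~\cite{pmt24}, which~\cite{sk26} removed for chains of order one, is therefore the truth for order two. For $n\ge T_\delta$, the rate $T/n$ survives arbitrary observation errors exactly when $\delta=O(1/T)$. The hitting time is always at most $4t_{\rm mix}$, so the case $\delta=0$ of \Cref{thm:upper} recovers the variance bound of~\cite{sk26} for finite irreducible chains.

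\subsubsection{The Mean Is Harder to Estimate than the Missing Mass}

\begin{corollary}[Estimating the Expected Missing Mass]\label{cor:est}
Let $T,n\ge T_0$. Every estimator of $\E M_n$ from $Y_1,\ldots,Y_n$ has mean squared error $\Omega(\min\{1,T^2/n\})$ on some stationary second-order Markov chain with hitting and mixing times at most $T$.
\end{corollary}

In contrast, the results of~\cite{nmp25} on mixing processes show that, on the same class, the windowed Good--Turing estimator recovers the random variable $M_n$ with mean absolute error $O(\sqrt{T\log n/n})$. For $\sqrt n\ll T\ll n/\log n$ one can thus estimate the missing mass consistently, but not its expectation.

\section{Preliminaries}

Let $P$ be the transition matrix of $X$, and let $\E_x$ refer to the start $X_0=x$. The mixing time is the least $t$ for which all rows of $P^t$ are within $1/4$ of $\pi$. Distances between distributions are in total variation. Symbols with $\mu(j)=0$ never occur and are ignored. The letters $c,C$ denote positive absolute constants that may change between lines; we do not optimize them.

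\subsection{Poisson Equation}
Write $\osc f=\max f-\min f$. By irreducibility, for each $f:\mathcal X\to\mathbb R$ the equation $u-Pu=f-\pi f$ has a solution $u=u_f$, unique up to an additive constant. If $\sigma_B=\min\{t\ge0:X_t\in B\}$, optional stopping gives
\begin{align}\label{eq:dynkin}
u(x)=\E_xu(X_{\sigma_B})+\E_x\sum_{t<\sigma_B}\big(f(X_t)-\pi f\big).
\end{align}
In particular, $f=\one_B$ gives
\begin{align}\label{eq:hitosc}
\pi(B)\,\E_x\sigma_B\le\osc u_{\one_B}.
\end{align}

\subsection{Relative Entropy and Transport}
We use the following consequence of a theorem of Samson~\cite[Theorem 1]{sam00}, which builds on work of Marton~\cite{mar96}.

\begin{proposition}[Marton--Samson Inequality]\label{prop:samson}
Let $\mathbf P$ be the law of $N$ steps of a finite Markov chain with any initial distribution. Suppose that for each $k\ge1$ any two rows of its $k$-step transition matrix are within $2^{1-k}$. Let $F$ and $a_1,\ldots,a_N\ge0$ be functions of the path such that, for all $\omega,\omega'$,
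\begin{align}\label{eq:lip}
F(\omega')-F(\omega)\le\sum_{i=1}^Na_i(\omega)\one\{\omega_i\ne\omega_i'\}.
\end{align}
Then for every law $\mathbf Q$ with relative entropy $D=D(\mathbf Q\parallel\mathbf P)<\infty$,
\begin{align}
\E_{\mathbf Q}F-\E_{\mathbf P}F&\le\gamma\Big(D\cdot\E_{\mathbf P}\sum_ia_i^2\Big)^{1/2},\label{eq:samson1}\\
\E_{\mathbf P}F-\E_{\mathbf Q}F&\le\gamma\Big(D\cdot\E_{\mathbf Q}\sum_ia_i^2\Big)^{1/2},\label{eq:samson2}
\end{align}
where $\gamma$ is an absolute constant.
\end{proposition}

Samson bounds both weak transport distances between $\mathbf P$ and $\mathbf Q$ by $\|\Gamma\|\sqrt{2D}$, where $\Gamma$ is the triangular matrix of square roots of mixing coefficients. Here $\|\Gamma\|\le1+\sum_{k\ge1}2^{(1-k)/2}<5$. We always take $\mathbf Q=\mathbf P[\,\cdot\mid\mathcal E]$ for an event $\mathcal E$, so that $\mathbf P[\mathcal E]=\e^{-D}$.

\section{Proofs}

We prove the upper bound first, because the analysis of our examples uses it.

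\subsection{Bounds on Hitting Times of Symbols}

The next lemma is a version for symbols of the set hitting time bound in~\cite{gkop14,sk20}. Hitting times are also used to bound solutions of the Poisson equation in~\cite{mou20}.

\begin{lemma}[Oscillation vs Hitting Time]\label{lem:osc}
We have $\osc u_f\le T\osc f$ for every $f$. If $\mu(J)>0$ and $f=W(\cdot,J)$, then for every $x$
\begin{align}\label{eq:symbolhit}
\mu(J)\,\E_x\tau_J\le1+\osc u_f\le1+T.
\end{align}
\end{lemma}

\begin{proof}
Let $a$ be a median of $u=u_f$ under $\pi$. Both $\{u\le a\}$ and $\{u\ge a\}$ have probability at least $1/2$. Applying \eqref{eq:dynkin} to these sets gives
\begin{align*}
a-T(\pi f-\min f)\le u(x)\le a+T(\max f-\pi f),
\end{align*}
which proves the first claim.

For the second, $Pu(X_t)+\sum_{s=1}^t(f(X_s)-\mu(J))$ is a martingale with bounded increments, and $\E_x\tau_J<\infty$ by irreducibility. Also $\E_x[f(X_s)\one\{\tau_J\ge s\}]=\Pr_x[\tau_J=s]$, and these terms sum to $1$. Optional stopping gives $Pu(x)=\E_xPu(X_{\tau_J})+1-\mu(J)\E_x\tau_J$.
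\end{proof}

We will also use the resulting estimate, valid for $0\le f\le1$:
\begin{align}\label{eq:sums}
\Big|\sum_{t=1}^k(P^tf-\pi f)\Big|=|Pu_f-P^{k+1}u_f|\le T.
\end{align}

\begin{proof}[Proof of \Cref{prop:major}]
Put $H=(1+T)/\mu(J)$. The expected number of $t\le n$ with $Y_t\in J$ is $n\mu(J)$. Conditionally on $\tau_J\le n$ it is at most $1+n\mu(J)+T$, by \eqref{eq:sums}. Hence $\Pr[\tau_J>n]\le1/(1+n/H)$, which is at most $\e^{-n/(7H)}$ when $n\le6H$.

When $n>6H$, split time into intervals of length $\lceil2H\rceil\le3H$. By \eqref{eq:symbolhit} each contains a symbol of $J$ with conditional probability at least $1/2$. So $\Pr[\tau_J>n]\le2^{-n/(6H)}\le\e^{-n/(9H)}$. As $1+T\le2T$, this proves \eqref{eq:major}.

Now argue as in~\cite{sk20}. For $s\ge0$, the variable $\e^{sM_n}$ is a polynomial with nonnegative coefficients in the indicators $\one\{\tau_j>n\}$. Thus $\E\e^{sM_n}\le\prod_j\E\e^{s\mu(j)Q_j}$, where $Q_j$ is Bernoulli with mean $q_j$. The inequality $\E\e^{t(Q_j-q_j)}\le\exp(t^2/(4\log(1/q_j)))$, see~\cite{bk13}, and Chernoff's bound give \eqref{eq:surrogate}.
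\end{proof}

Fix $L=\lceil8T\rceil\le9T$ and let $\bar P=\frac1L\sum_{t=1}^LP^t$. By \eqref{eq:sums},
\begin{align}\label{eq:cesaro}
\|\bar P(x,\cdot)-\pi\|_{\rm TV}\le1/8\quad\text{for all }x.
\end{align}
This link between hitting times and averaged mixing is known from~\cite{oli12,ps15}.

We next give each symbol a weight, which measures how much of a window of length $L$ it can fill. Define
\begin{align*}
g_j=\max_x\sum_{t=0}^{L-1}P^tW(x,j),\quad w_j=\frac{1+g_j}{L},\quad p_j=\frac{\mu(j)}{w_j},
\end{align*}
and $w(R)=\sum_{j\in R}w_j$ for a set $R$. Since $L\mu(j)\le g_j\le L$, we have $w_j\le2$ and $p_j\le1$. One should think of $p_j$ as the chance that a window contains $j$. The noise level enters the upper bound only through the second part of the next lemma.

\begin{lemma}[Weights of Symbols]\label{lem:weights}
For every state $x$ and symbol $j$,
\begin{align}
\E_x\tau_j+L&\le3L/p_j,\label{eq:rate}\\
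\E_x\,w(\{Y_1,\ldots,Y_L\})&\le3+2\delta L.\label{eq:window}
\end{align}
\end{lemma}

\begin{proof}
Let $f=W(\cdot,j)$ and $u=u_f$. For $1\le t\le L$ the function $u-P^tu=\sum_{s<t}P^sf-t\mu(j)$ has oscillation at most $g_j$. Averaging gives $\osc(u-\bar Pu)\le g_j$. By \eqref{eq:cesaro} we have $\osc\bar Pu\le\frac14\osc u$, so $\osc u\le\frac43g_j$. Then \eqref{eq:symbolhit} gives $\mu(j)(\E_x\tau_j+L)\le1+\frac73g_j\le3Lw_j$, which is \eqref{eq:rate}.

For $z\in\mathcal X$ let $G_z=\sum_{t<L}P^t(z,z)$. Since $W(x,z)\le\one\{x=z\}+\delta$, the strong Markov property gives $g_z\le G_z+\delta L$. Every observed symbol is either a visited state or the result of an error. Therefore
\begin{multline*}
\sum_{j\in\{Y_1,\ldots,Y_L\}}g_j\le\sum_{z\in\{X_1,\ldots,X_L\}}G_z+\delta L^2\\
+L\cdot\#\{1\le t\le L:Y_t\ne X_t\}.
\end{multline*}
For each $z$ visited during $[1,L]$, count the visits to $z$ in the $L$ steps beginning with the first one. This count has conditional mean $G_z$. Different states count different times in $[1,2L]$, so the first sum on the right has mean at most $2L$. The last term has mean at most $\delta L^2$. Adding $1$ for each of the at most $L$ observed symbols and dividing by $L$ gives \eqref{eq:window}.
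\end{proof}

\subsection{The Upper Bound}

The plan is to cut the trajectory into blocks of bounded weight, and to share the mass of each observed symbol equally among the blocks that contain it. A symbol disappears only if all of these blocks change, so the shares satisfy \eqref{eq:lip}. They play the role that exclusive coverage plays in the variance bound of~\cite{sk26}.

Set $s_0=0$. Block $i$ starts at time $s_{i-1}+1$ and is assigned an independent uniform length from $\{1,\ldots,L\}$. It ends when this length is reached, or earlier, at the first time that the set of its symbols has weight above $8(3+2\delta L)$. Let $s_i$ be its last time and $R_i$ its set of symbols. The block records the pairs $(X_t,Y_t)$ for $s_{i-1}<t\le s_i$. The blocks form a Markov chain on a finite set, and always
\begin{align*}
w(R_i)\le b:=26+16\delta L.
\end{align*}
Note that $bL\le CT_\delta$. For a given $N\ge1$, let $k_j$ be the number of $i\le N$ with $j\in R_i$.

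\begin{lemma}[Properties of Blocks]\label{lem:blocks}
The block chain satisfies the assumption of \Cref{prop:samson}. Given the earlier blocks, each block has expected length at least $L/3$. For every initial distribution and every $j$,
\begin{align}\label{eq:count}
\E\frac1{1+k_j}\le\frac{38}{Np_j}.
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:window}, a full window of length $L$ exceeds the weight limit with probability at most $1/8$. This event is independent of the assigned length, so the expected length is at least $\frac78\cdot\frac L2\ge L/3$.

Together with \eqref{eq:cesaro}, the same bound shows that the law of $X_{s_i}$ given $X_{s_{i-1}}$ is within $1/4$ of $\pi$. So each step of the chain $(X_{s_i})_i$ contracts total variation by a factor $1/2$. Block $i+k$ depends on the past only through $X_{s_{i+k-1}}$, which gives the required bound $2^{1-k}$.

Let $I$ be the index of the first block containing $j$. The event $\{I\ge i\}$ is determined by the blocks before $i$. Hence, by \eqref{eq:rate},
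\begin{align*}
(L/3)\,\E_xI\le\E_xs_I\le\E_x\tau_j+L\le3L/p_j.
\end{align*}
Thus any $r=\lceil18/p_j\rceil\le19/p_j$ consecutive blocks contain $j$ with conditional probability at least $1/2$. So $k_j$ stochastically dominates $\mathrm{Bin}(\lfloor N/r\rfloor,1/2)$, and $\E(1+k_j)^{-1}\le2/(\lfloor N/r\rfloor+1)\le2r/N$.
\end{proof}

\begin{lemma}[Concentration after $N$ Blocks]\label{lem:conc}
For all $J$, $N\ge1$ and $\epsilon>0$,
\begin{align*}
\Pr\big[|M^J_{s_N}-\E M^J_{s_N}|\ge\epsilon\big]\le2\e^{-cN\epsilon^2/b}.
\end{align*}
\end{lemma}

\begin{proof}
Write $F_J=M^J_{s_N}=\sum_{j\in J}\mu(j)\one\{k_j=0\}$, and define
\begin{align*}
V_J=\sum_{j\in J}\frac{\mu(j)p_j}{1+k_j},\qquad a_i^J=\sum_{j\in J\cap R_i}\frac{\mu(j)}{k_j}.
\end{align*}
Take block sequences $\omega,\omega'$ with counts $k_j,k_j'$. Let $d_j$ be the number of $i$ with $j\in R_i(\omega)$ and $\omega_i\ne\omega_i'$, so that $k_j'\ge k_j-d_j$. If $k_j=0$, the $j$-th terms of $F_J$ and $V_J$ cannot increase from $\omega$ to $\omega'$. Otherwise
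\begin{align*}
\one\{k_j'=0\}\le\frac{d_j}{k_j},\qquad\frac1{1+k_j'}-\frac1{1+k_j}\le\frac{d_j}{k_j}.
\end{align*}
So $F_J$ satisfies \eqref{eq:lip} with the coefficients $a_i^J$, and $V_J$ satisfies it with $(\max_{j\in J}p_j)\,a_i^J$. By Cauchy--Schwarz and $w(R_i)\le b$,
\begin{align}\label{eq:squares}
\sum_i(a_i^J)^2\le b\sum_i\sum_{j\in J\cap R_i}\frac{\mu(j)^2}{w_jk_j^2}\le2bV_J.
\end{align}
By \eqref{eq:count}, $\E V_J\le v:=38/N$. All of this holds for every $J$.

Let $\mathbf Q$ be the law of the blocks conditioned on one of the two tail events, which we may assume has probability $\e^{-D}>0$. Put $\Delta=\gamma\sqrt{2bvD}$. It suffices to show $\Delta\ge\epsilon/3$. For the upper tail, \eqref{eq:samson1} and \eqref{eq:squares} give $\epsilon\le\Delta$ directly.

For the lower tail we discard the symbols that are rarely missed. Let $J'=\{j\in J:p_j\le2v/\epsilon\}$. Since $\Pr[k_j=0]\le v/p_j$ by \eqref{eq:count}, we have $\E F_{J\setminus J'}\le\epsilon/2$. Together with $F_{J'}\le F_J$ this gives $\E F_{J'}-\E_{\mathbf Q}F_{J'}\ge\epsilon/2$. Applying \eqref{eq:samson1} to $V_{J'}$ gives
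\begin{align*}
\E_{\mathbf Q}V_{J'}\le v+(2v/\epsilon)\Delta.
\end{align*}
Now \eqref{eq:samson2}, applied to $F_{J'}$, yields $\epsilon/2\le\Delta\sqrt{1+2\Delta/\epsilon}$. This is false for $\Delta<\epsilon/3$.
\end{proof}

It remains to pass from a fixed number of blocks to a fixed number of symbols.

\begin{proof}[Proof of \Cref{thm:upper}]
The function $\varphi(N)=\E M^J_{s_N}$ is nonincreasing. We claim that for $N'\ge N\ge1$
\begin{align}\label{eq:phi}
\varphi(N)-\varphi(N')\le2(N'-N+1)/N.
\end{align}
Let $l=\lfloor N/2\rfloor$. The difference is at most the expected mass of the symbols that occur in blocks $N+1,\ldots,N'$ but not in blocks $l+1,\ldots,N$. By the contraction in \Cref{lem:blocks}, replacing the block chain by its stationary version changes this expectation by at most $2^{-l}\le2/N$. In the stationary version, let $e_k$ be the expected mass of the symbols of a block that are absent from the preceding $k-1$ blocks. The $e_k$ are nonincreasing with sum at most $1$, so $e_k\le1/k$. The expectation is then $\sum_{k=N-l+1}^{N'-l}e_k\le2(N'-N)/N$, which proves \eqref{eq:phi}.

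Now let $N$ be the largest integer with $\E s_N\le n$, so that $N+1>n/L$. We show that for all $\epsilon>0$
\begin{align}\label{eq:center}
\Pr\big[|M_n^J-\varphi(N)|\ge\epsilon\big]\le C\e^{-cn\epsilon^2/T_\delta}.
\end{align}
We may assume that $\epsilon\le1$ and that $n\epsilon^2/T_\delta$ exceeds a large constant. Then $N\ge n/(2L)$ and $r=\lfloor\epsilon N/40\rfloor\ge2$. By \Cref{lem:blocks},
\begin{align*}
\E s_{N-r}\le n-rL/3,\qquad\E s_{N+r}\ge n+(r-1)L/3.
\end{align*}
The total length of the blocks satisfies \eqref{eq:lip} with $a_i=L$. So by \Cref{prop:samson} we have $s_{N-r}\le n\le s_{N+r}$, except with probability $2\e^{-cN\epsilon^2}$. In that case
\begin{align*}
M^J_{s_{N+r}}\le M_n^J\le M^J_{s_{N-r}}.
\end{align*}
By \eqref{eq:phi}, both $\varphi(N\pm r)$ are within $\epsilon/4$ of $\varphi(N)$. \Cref{lem:conc}, applied at $N\pm r$ with deviation $\epsilon/2$, proves \eqref{eq:center}.

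The center $\varphi(N)$ does not depend on $\epsilon$. Integrating \eqref{eq:center} gives $|\E M_n^J-\varphi(N)|\le C\sqrt{T_\delta/n}$. So we may replace $\varphi(N)$ by $\E M_n^J$ after changing the constants.
\end{proof}

\subsection{The Lower Bound}

We start from a variant of the sticky chain, which is the usual hard example for first-order chains~\cite{ctr22,sk26}, and add rare bursts. There are $m$ ordinary symbols, and a burst reveals about $\kappa$ of them. We tune the burst rate so that about $m/\kappa$ bursts occur. They then affect a constant fraction of the mass, and their number has relative fluctuations $\sqrt{\kappa/m}$. In the main regime $m\approx n/T$ and $\kappa\approx\delta T$.

\subsubsection{Two Sources}
Fix integers $h\ge2$, $m\ge4$ and numbers $\theta\in(0,1)$, $\rho\in[0,1]$. Write $[m]=\{1,\ldots,m\}$.

The \emph{star source} has hidden states $0,1,\ldots,m$ and $*$. From every state the chain moves to $0$ with probability $1/h$. Otherwise it stays in place, unless it is at $0$, in which case it moves to $*$ with probability $\theta$ and to a uniform element of $[m]$ with probability $1-\theta$. Each state emits its own name, except that $*$ emits a uniform element of $[m]$ with probability $\rho$. The transition graph is a tree with loops, so the chain is reversible.

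The \emph{cycle source} replaces $*$ by states $1^*,\ldots,m^*$, entered at a uniform position. When it does not move to $0$, the state $j^*$ moves to $(j+1)^*$, modulo $m$. It always emits $j$. For this source we put $\rho=1$.

Both sources are started from stationarity. Then $\pi(0)=1/h$, and $\pi$ conditioned on the nonzero states is the law with which the chain leaves $0$. The indicators $\one\{X_t=0\}$ are IID with mean $1/h$. Call the maximal runs of nonzero states in $[1,n]$ \emph{episodes}, and let $\ell_1,\ldots,\ell_K$ be their lengths. Given the positions of the zeros, the episodes are independent. Each is a \emph{burst} (a run of starred states) with probability $\theta$, and otherwise a \emph{rest} at a uniform symbol of $[m]$.

The output of the cycle source is a second-order Markov chain. Indeed, if the last symbol is $0$, or the last two are $(j,j)$ or $(j-1,j)$ with both in $[m]$ (modulo $m$), then the hidden state is known. If they are $(0,j)$, the hidden state is $j^*$ with probability $\theta$ and $j$ otherwise, whatever the earlier symbols were.

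Two copies of either hidden chain can share their moves to $0$, and so meet at the first such move. Two copies of the chain of output pairs of the cycle source meet one step later. In all three cases the rows of $P^t$ are within $(1-1/h)^{t-1}$ of each other. So the mixing time is at most $2h+1$. Also $u_{\one_B}=\sum_{t\ge0}(P^t\one_B-\pi(B))$ has oscillation at most $h+1$, so by \eqref{eq:hitosc} the hitting time of large sets is at most $2h+2$. Both times are at most $4h$.

\subsubsection{Choice of Parameters}
Put $c_0=\e^{-41}/10$ and $\kappa_0=\lceil8/c_0\rceil$. Let $\Lambda\ge4$ be an absolute constant, fixed below. Let $h$ be the largest integer with
\begin{align*}
h\le T/4,\qquad\Lambda h\max\{1,\delta h\}\le n.
\end{align*}
We take $T_0$ so large that $h\ge\kappa_0$. Put $m=\lceil n/h\rceil$ and
\begin{align*}
(\rho,\kappa)=\begin{cases}(\delta,\delta h)&\text{if }\delta h\ge\kappa_0,\\(0,1)&\text{otherwise.}\end{cases}
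\end{align*}
Then $n\le mh\le2n$, and the star source has parameters $(T,\delta)$. For $\delta=1$ we get $\rho=1$, and everything below applies to the cycle source as well.

By maximality, either $8h>T$ or $4\Lambda h\max\{1,\delta h\}>n$. Since $\max\{1,\delta h\}/\kappa_0\le\kappa\le\max\{1,\delta h\}$, we obtain
\begin{align}\label{eq:ratio}
\Lambda\le m/\kappa\le C(\Lambda+n/T_\delta).
\end{align}
The source in \Cref{thm:lower} is the one with $\theta=\theta_0:=1/(8\kappa)$. We compare it with the sources having $|\theta-\theta_0|\le\theta_0/2$, and mark their laws by the subscript $\theta$.

\subsubsection{Changing the Burst Rate}
Let $U$ be the fraction of $[m]$ absent from $Y_1,\ldots,Y_n$, and let $\psi(\theta)=\E_\theta U$.

\begin{lemma}[Response to the Burst Rate]\label{lem:response}
Let $0<\eta\le1/2$ and $c_1=c_0/32$. The two differences $\psi((1\pm\eta)\theta_0)-\psi(\theta_0)$ have opposite signs and absolute values at least $c_1\eta$.
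\end{lemma}

\begin{proof}
Let $\beta(\ell)$ be the probability that a burst of length $\ell$ emits the symbol $1$. It equals $1-(1-\rho/m)^\ell$ for the star source and $\min\{1,\ell/m\}$ for the cycle source. As $\rho h\le m$, in both cases
\begin{align}\label{eq:beta}
\frac{\rho\min\{\ell,h\}}{2m}\le\beta(\ell)\le\frac{\rho\ell}m.
\end{align}
Put $z_k=(1-\theta)/m+\theta\beta(\ell_k)$. By symmetry $\psi(\theta)=\E\prod_k(1-z_k)$. The law of the lengths does not depend on $\theta$, so
\begin{align}\label{eq:derivative}
\psi'(\theta)=\E\sum_{k=1}^K\Big(\frac1m-\beta(\ell_k)\Big)\prod_{l\ne k}(1-z_l).
\end{align}
For $|\theta-\theta_0|\le\theta_0/2$ we have $z_k\le1/2$ and $\sum_kz_k\le K/m+1/4$. Hence each product in \eqref{eq:derivative} is at least $\e^{-41}$ when $K\le20m$. Also $\E K\le1+n/h\le2m$, so $\Pr[K>20m]\le0.1$.

Let $S=\sum_k\min\{\ell_k,h\}\le n$. A time $t$ contributes to $S$ if $X_t\ne0$ and either $t\le h$ or one of the preceding $h$ states is $0$. So $\E S\ge\frac12(1-\e^{-1})n\ge0.3n$, and $\E[S\one\{K\le20m\}]\ge0.2n\ge0.1mh$. Therefore
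\begin{align}\label{eq:c0}
\E\sum_k\frac{\min\{\ell_k,h\}}{mh}\prod_{l\ne k}(1-z_l)\ge c_0.
\end{align}
If $\rho=0$, then $\beta=0$ and \eqref{eq:c0} gives $\psi'\ge c_0=c_0\kappa$. Otherwise $\rho h=\kappa\ge\kappa_0$, and \eqref{eq:beta}--\eqref{eq:c0} give $-\psi'\ge c_0\kappa/2-2\ge c_0\kappa/4$. Integrating over an interval of length $\eta/(8\kappa)$ finishes the proof.
\end{proof}

A deviation of order $\epsilon$ thus becomes typical when the burst rate changes by a factor $1\pm O(\epsilon)$. A standard change of measure shows that this costs only $O(\epsilon^2m/\kappa)$ in the exponent.

\begin{proof}[Proof of \Cref{thm:lower}]
Throughout, $M_n$ is defined with the weights $\mu=\mu_{\theta_0}$. Write $M_n=\alpha U+Z$, where $\alpha=\mu([m])$ and $Z\ge0$ is the contribution of the symbols $0$ and $*$. Put $\sigma=\sqrt{\kappa/m}\le\Lambda^{-1/2}$.

Let $|\theta-\theta_0|\le\theta_0/2$. The corresponding source has parameters $(4h,\rho)$, and $\mu_\theta$ is constant on $[m]$ with $\mu_\theta([m])\ge1/3$. \Cref{thm:upper} with $J=[m]$ bounds the variance of $U$. Since $\mu\le2\mu_\theta$ on $\{0,*\}$, \eqref{eq:symbolhit} and Markov's inequality bound the mean of $Z$. We get
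\begin{align*}
\Var_\theta U\le C_1\sigma^2,\qquad\E_\theta Z\le\frac{4(1+4h)}n\le\frac{40}m\le40\sigma,
\end{align*}
where $C_1$ does not depend on $\Lambda$. Choose $C_2$ with $C_1/C_2^2+40/C_2\le1/2$. Put $\epsilon_0=c_1/14$, and fix $\Lambda$ so that $C_2\Lambda^{-1/2}\le\epsilon_0$.

Fix a sign, and suppose first that $C_2\sigma\le\epsilon\le\epsilon_0$. Let $\eta=7\epsilon/c_1\le1/2$. By \Cref{lem:response} there is $\theta$ with $|\theta-\theta_0|=\eta\theta_0$ and $\pm(\psi(\theta)-\psi(\theta_0))\ge7\epsilon$. By Chebyshev's and Markov's inequalities, the event
\begin{align*}
\mathcal E=\{|U-\psi(\theta)|\le\epsilon,\ Z\le\epsilon\}
\end{align*}
has $\Pr_\theta[\mathcal E]\ge1/2$. On $\mathcal E$ both $Z$ and $\E_{\theta_0}Z$ lie in $[0,\epsilon]$, so
\begin{align*}
\pm(M_n-\E_{\theta_0}M_n)\ge6\alpha\epsilon-\epsilon\ge\epsilon.
\end{align*}

Let $\mathcal L$ be the likelihood ratio of $(X_t,Y_t)_{1\le t\le n}$ under $\theta$ and $\theta_0$. It has a factor $\theta/\theta_0$ for each burst and $(1-\theta)/(1-\theta_0)$ for each rest. Put $\chi=(\theta-\theta_0)^2/(\theta_0(1-\theta_0))\le\eta^2/(7\kappa)$. Since $K$ is at most one more than the number of zeros,
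\begin{align}\label{eq:chi}
\E_{\theta_0}\mathcal L^2=\E(1+\chi)^K\le\e^{\chi(1+n/h)}\le\e^{\eta^2/\sigma^2}.
\end{align}
By Cauchy--Schwarz,
\begin{align*}
{\Pr}_{\theta_0}[\mathcal E]\ge\frac{\Pr_\theta[\mathcal E]^2}{\E_{\theta_0}\mathcal L^2}\ge\frac14\,\e^{-49\epsilon^2/(c_1\sigma)^2}.
\end{align*}
For $\epsilon<C_2\sigma$ use this bound at $C_2\sigma$, where it is an absolute constant. Finally, \eqref{eq:ratio} gives $\sigma^{-2}\le C(1+n/T_\delta)$, and \eqref{eq:lower} follows.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of \Cref{cor:gap}]
If $A<\E M_n+\epsilon_0/2$, then
\begin{align*}
c\,\e^{-Cn\epsilon_0^2/T^2}\le\Pr[M_n\ge\E M_n+\epsilon_0]\le\e^{-c'n\epsilon_0^2/(4T)}.
\end{align*}
This fails when $T$ and $n/T$ are large.
\end{proof}

\begin{proof}[Proof of \Cref{cor:var}]
For the upper bounds, integrate \Cref{thm:upper} and use $0\le M_n\le1$. For the lower bounds, take $\epsilon=\epsilon_0\min\{1,\sqrt{T_\delta/n}\}$ in \Cref{thm:lower}.
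\end{proof}

\begin{proof}[Proof of \Cref{cor:est}]
For the cycle source, neither $\mu_\theta$ nor the law of $Z$ depends on $\theta$. Compare $\theta_0$ with $(1+\sigma/2)\theta_0$. By \Cref{lem:response} the expected missing masses differ by at least $c_1\sigma/6$. By \eqref{eq:chi} the two sample laws are within $\frac12(\e^{1/4}-1)^{1/2}<\frac12$. Le Cam's two-point method gives mean squared error at least $c\sigma^2$ under one of them, and \eqref{eq:ratio} finishes the proof.
\end{proof}

\subsection{Arbitrary Limit Laws}

When $n\ll T^2$, the alphabet can be so large that the rests reveal almost none of it, and yet so small that one burst can reveal all of it. The burst that reaches furthest then determines the missing mass.

\begin{proof}[Proof of \Cref{thm:laws}]
Put $h=\lfloor T_n/4\rfloor$, $N=n/h$ and $m=\lceil\sqrt n\rceil$. Then $N\to\infty$, $N/m\to0$ and $m/h\to0$. Suppose first that the desired limit law of $1-M_n$ has finite support $0=v_0<v_1<\dots<v_r\le1$. Let $\Phi$ be its distribution function, and put $\lambda_i=\log(\Phi(v_i)/\Phi(v_{i-1}))$ for $1\le i\le r$.

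Modify the cycle source as follows. An episode is a burst of type $i$ with probability $\lambda_i/N$, and a rest with the remaining probability. A burst of type $i$ starts at $\lceil v_im\rceil^*$. Until the next move to $0$, it moves from $j^*$ to $(\max\{j-1,1\})^*$. Keep only the reachable states and start from stationarity.

The output is again a second-order chain. After $(j,j)$ the episode can only continue with $j$, and after $(j+1,j)$ only with $\max\{j-1,1\}$. After a $0$, or a pair $(0,j)$, the earlier symbols are irrelevant. The same coupling as before bounds the hitting and mixing times by $4h\le T_n$.

The zeros and the bursts have stationary probability $o(1)$, so $\mu$ is within $o(1)$ of the uniform law on $[m]$. The number of zeros is $\mathrm{Bin}(n,1/h)$, and the expected number of adjacent pairs of zeros is at most $N/h$. Hence $K/N\to1$ in probability. It follows that the numbers of bursts of the different types converge to independent Poisson variables with means $\lambda_i$.

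The expected number of episodes shorter than $m$ is at most $1+(1+N)m/h=o(N)$. So, with probability tending to one, every burst reaches the symbol $1$. The rests reveal at most $K$ symbols, and $K/m\to0$ in probability. Therefore
\begin{align*}
1-M_n-\max\big(\{0\}\cup\{v_i:\text{type $i$ occurs}\}\big)\to0
\end{align*}
in probability. The probability that this maximum is at most $v_i$ tends to $\exp(-\sum_{l>i}\lambda_l)=\Phi(v_i)$, as required.

Finitely supported laws with an atom at $0$ are dense among all laws on $[0,1]$ in the weak topology, which is metrizable. A diagonal choice gives the general case.
\end{proof}

\section{Conclusion}

Majorization by hitting times gives the exponent $n\epsilon^2/T$ for all stationary sources in our model, but only around a center that may exceed the mean by a constant. Around the mean, the worst-case exponent for deviations below a constant has order $n\epsilon^2/(T(1+\delta T))$. One noisy state, or one extra step of memory, is enough to raise the sample size needed for concentration from $T$ to $T^2$.

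\end{document}
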